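\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\Law}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tO}{\widetilde O}

\begin{document}
\begin{frontmatter}
\title{Asymptotic equivalence of sampling and log density-quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Regression estimators of the Parzen tail index treat the logarithm of an estimated density-quantile function as a signal observed in Gaussian noise. We prove that this regression model is asymptotically equivalent, in Le Cam's sense, to the data themselves. The equivalence is global over nonparametric classes in which location, scale, support and tail exponents are unknown, and it includes the extreme observations. For the spacings in one tail it holds for every tail exponent, without any condition on the bias. For all the spacings it holds if and only if at least one tail exponent is at least $1/2$, and for the complete sample if and only if both are. As a consequence, in local convex models for the log density-quantile function, a linear combination of logarithms of spacings comes within an explicit factor of every estimator of the tail index.
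\end{abstract}
\end{frontmatter}

\section{Introduction and main results}

Many estimators of the tail of a distribution are obtained by fitting a regression to transformed order statistics. Let $F$ be a distribution function supported on an interval, in the interior of which it has a positive, continuously differentiable density $f$. Write $Q$ for its quantile function, $q=Q'$, and $fQ=f\circ Q=1/q$. Parzen (1979) proposed to base inference on $fQ$, to estimate it as one estimates a spectral density, and to classify tails by the exponents in
\[
fQ(u)=u^{\nu_0}L_0(u),\qquad fQ(1-u)=u^{\nu_1}L_1(u),
\]
where $L_0$ and $L_1$ vary slowly at zero. Heavy tails have $\nu_i>1$, and normal or exponential tails have $\nu_i=1$. A density of order $t^{p-1}$ at distance $t$ from a finite endpoint has $\nu_i=1-1/p$.

Holan and McElroy (2010) expanded $\log L_i$ in cosines and applied least squares to the equation
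\begin{equation}\label{reg}
\log\widehat{fQ}(u)=\log fQ(u)+\varepsilon(u),\qquad 0<a\le u\le b<1.
\end{equation}
AL-Najafi and Viharos (2020) introduced weights, proved asymptotic normality, and compared the resulting estimators with classical ones. These results concern particular estimators. They leave open whether (\ref{reg}), with Gaussian errors, is a faithful description of the data. If it is, then every problem of estimation, testing or model selection can be solved in the regression model, and lower bounds can be proved there too. We determine when this is so.

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of a sample from $F$, put $N=n+1$, and choose ranks $1\le a_n<b_n\le n$. In the experiment $\mathcal S_n$ one observes the spacings
\[
X_{j+1,n}-X_{j,n},\qquad a_n\le j<b_n.
\]
These are the natural data for $fQ$, which determines $F$ up to location. In the experiment $\mathcal G_n$ one observes the increments
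\begin{equation}\label{model}
dY(u)=\log fQ(u)\,du-\frac1{\sqrt N}\Big(dB(u)+\frac{q'(u)}{q(u)}B(u)\,du\Big),\quad \frac{a_n}N\le u\le\frac{b_n}N,
\end{equation}
where $B$ is a Brownian bridge. The noise in (\ref{model}) is the one that appears in the limit theorems of the two papers just cited.

For $a_n=1$ and $b_n=n$ we also consider experiments that retain the location. In $\mathcal S_n^+$ one observes the complete sample. In $\mathcal G_n^+$ one observes (\ref{model}) together with a Gaussian version of the median,
\[
Z=Q(u_*)+N^{-1/2}q(u_*)B(u_*),\qquad u_*=r_*/N,\quad r_*=\lfloor N/2\rfloor.
\]

The parameter $F$ ranges over a class $\F$ that is closed under changes of location and scale. Set
\[
\eta(u)=u(1-u)\frac{(fQ)'(u)}{fQ(u)}.
\]
We impose the following conditions, with constants $C_0<\infty$ and $0<\alpha\le1$ common to all $F\in\F$.

\bigskip\noindent
$(P_1)$ $|\eta(u)|\le C_0$ for $0<u<1$.

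\smallskip\noindent
$(P_2)$ $|\eta(u)-\eta(v)|\le C_0\big|\log\frac u{1-u}-\log\frac v{1-v}\big|^\alpha$ for $0<u,v<1$.

\smallskip\noindent
$(P_3)$ $\eta(u)\to\nu_0(F)$ and $\eta(1-u)\to-\nu_1(F)$ as $u\downarrow0$, uniformly in $F\in\F$.

\bigskip
Here $(P_1)$ is the condition of Cs\"org\H o and R\'ev\'esz (1978), and $(P_3)$ is a uniform version of Parzen's definition of the exponents. No rate of convergence is required in $(P_3)$, and the exponents may have either sign. The normal, Student, gamma, beta and Pareto laws satisfy the conditions. The Appendix shows that neither $(P_2)$ nor the uniformity in $(P_3)$ can be omitted.

Let $\|\cdot\|$ denote the total variation distance. The deficiency of an experiment $(P_F)$ with respect to $(P_F')$ is the infimum of $\sup_F\|\Pi P_F-P_F'\|$ over Markov kernels $\Pi$. The Le Cam distance $\Delta$ is the larger of the two deficiencies. If $\Delta\to0$, then any procedure in one experiment has a counterpart in the other with asymptotically the same risk, uniformly in $F$ and over loss functions bounded by one. Our main results are the following.

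\begin{thm}\label{t1}
Suppose that $\F$ satisfies $(P_1)$--$(P_3)$.

{\rm(i)} If
\begin{equation}\label{window}
b_n\to\infty,\qquad \limsup a_n/b_n<1,\qquad \limsup b_n/n<1,
\end{equation}
then $\Delta(\mathcal S_n,\mathcal G_n)\to0$.

{\rm(ii)} Let $a_n=1$ and $b_n=n$. Then $\Delta(\mathcal S_n,\mathcal G_n)\to0$ if and only if
$\max(\nu_0,\nu_1)\ge1/2$ for every $F\in\F$.

{\rm(iii)} $\Delta(\mathcal S_n^+,\mathcal G_n^+)\to0$ if and only if
$\min(\nu_0,\nu_1)\ge1/2$ for every $F\in\F$.
\end{thm}

The mean in (\ref{model}) is linear in $\nu_0$ and $\log L_0$, but the covariance also depends on $F$. This dependence can be removed on large neighbourhoods.

\begin{thm}\label{t2}
Assume the conditions of Theorem \ref{t1}{\rm(i)}. Let $F_0$, with associated functions $q_0$ and $\eta_0$, satisfy $(P_1)$--$(P_3)$ and $\nu_0(F_0)\ne1/2$. Let $\F_n\subset\F$ satisfy
\begin{equation}\label{local}
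\sup_{F\in\F_n}\int_{a_n/N}^{b_n/N}\big(\eta(u)-\eta_0(u)\big)^2\,\frac{du}u\to0.
\end{equation}
Then, over $\F_n$, the experiment $\mathcal S_n$ is asymptotically equivalent to the Gaussian shift experiment obtained from (\ref{model}) by replacing $q'/q$ with $q_0'/q_0$.
\end{thm}

Condition (\ref{local}) lets the tail exponent vary by $o((\log n)^{-1/2})$, which is far more than any polynomial rate of estimation.

The value $1/2$ is the familiar boundary of regularity for estimating an endpoint (Woodroofe, 1972; Smith, 1985), and the necessity in (iii) reflects this. Parts (i) and (ii) show that one irregular endpoint is absorbed entirely by the location parameter. For instance, the spacings of a Pareto sample with unknown threshold are asymptotically a Gaussian experiment, although the sample is not. With two irregular endpoints, the sample range prevents equivalence.

We next describe the closest earlier work. The approximations of Cs\"org\H o and R\'ev\'esz (1978) and Cs\"org\H o et al.\ (1986) couple the empirical quantile function with $Q+n^{-1/2}qB$. They do not give equivalence, since the quadratic variation of that process reveals $q$ exactly. Weiss (1974) and Reiss (1989) studied normal approximation in total variation and approximate sufficiency for sparse sets of order statistics. We use their reduction to such a set, which is also similar to the grouping in Carter (2002).

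Nussbaum (1996) and Brown et al.\ (2004) proved equivalence of density estimation and white noise with drift $\sqrt f$, for densities bounded away from zero on $[0,1]$. Mariucci (2016) allowed a known multiplicative factor, and Ray and Schmidt-Hieber (2018) treated small densities on $[0,1]$. These theorems do not cover unknown supports and tail exponents. Local results from extreme value theory are discussed in the next section.

\section{Classical tail index estimation}

Let $X^*$ be a positive random variable with a heavy right tail, and let $F$ be the distribution of $X=-\log X^*$. Put $\gamma(u)=uq(u)$. When $\gamma$ has a positive limit at zero, this limit is the classical tail index of $X^*$. Hill's estimator is an average of the variables $j(X_{j+1,n}-X_{j,n})$. Feuerverger and Hall (1999) and Beirlant et al.\ (1999) reduced its bias by modelling these variables as an exponential regression.

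Drees (2001) proved that local experiments around a Pareto law converge to a white noise model, and deduced minimax bounds over envelope classes. Zhou (2026) uses related local experiments with finitely many power perturbations. Our theorems give a global equivalence, valid for every intermediate sequence.

\begin{cor}\label{c1}
Let $\F$ satisfy $(P_1)$--$(P_3)$. Suppose that $|u\gamma'(u)/\gamma(u)|\le\omega(u)$ on $(0,1/2]$ for all $F\in\F$, where $\int_0^{1/2}\omega^2(u)\,du/u<\infty$. If $a_n=1$, $b_n\to\infty$ and $b_n/n\to0$, then $\mathcal S_n$ is asymptotically equivalent to the observation of
\[
\log\gamma(u)\,du+N^{-1/2}dW_0(u),\qquad 1/N\le u\le b_n/N,
\]
where $W_0$ is a Brownian motion.
\end{cor}

Indeed, take $q_0(u)=1/u$ in Theorem \ref{t2}. Then $|\eta-\eta_0|\le\omega$, so (\ref{local}) holds with $\F_n=\F$. Moreover, $\log fQ(u)=\log u-\log\gamma(u)$, and a covariance calculation shows that $B(u)-\int_0^uB(v)\,dv/v$ is a Brownian motion.

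Up to the noise level, this is the model that Golubev et al.\ (2010) obtained for a log spectral density, restricted to a band of low frequencies. In this setting Parzen's analogy with spectral estimation therefore holds at the level of experiments. The tail index plays the role of the spectral density at frequency zero.

\section{Comparison of tail index estimators}

\subsection{Asymptotic variances}

Consider a fixed window $[a,b]\subset(0,1)$ and a finite linear model for $\log fQ$. The information in the shift experiment of Theorem \ref{t2} is the quadratic form
\[
g\mapsto N\min\Big\{\int_0^1v'(u)^2du:\ v(0)=v(1)=0,\ \ v'+\frac{q_0'}{q_0}v=g\ \text{ on }[a,b]\Big\}.
\]
Generalized least squares for this form gives the local efficiency bound for all procedures based on the spacings.

A linear estimator $\int_a^bG\,dY$ with $\int_a^bG=0$ has variance $V/N$ in (\ref{model}), where
\begin{align*}
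V={}&\int_a^bG^2+\int_a^b\!\!\int_a^bG(u)G(v)(u\wedge v-uv)\frac{q'(u)q'(v)}{q(u)q(v)}\,du\,dv\\
&+2\int_a^bG(v)\frac{q'(v)}{q(v)}\int_a^vG(u)\,du\,dv.
\end{align*}
The last term is missing from the variance printed in Theorem 2 of AL-Najafi and Viharos (2020). For $q(u)=1/u$ it cancels the second term. The noise is then white, and ordinary least squares is efficient.

\subsection{Linear and arbitrary estimators}

Donoho (1994) showed that affine estimators are nearly minimax in convex Gaussian shift models. The equivalence carries his argument over to order statistics. Let $z_t$ be the $t$-quantile of the standard normal distribution function $\Phi$.

\begin{thm}\label{t3}
Assume the conditions of Theorem \ref{t2}. Suppose that $\F_n$ is closed under translations and that $\{\log fQ:F\in\F_n\}$ is convex. Let $0<\tau<1/2$, and let $T_n$ be any estimators based on $X_{a_n,n},\dots,X_{b_n,n}$ such that
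\begin{equation}\label{cover}
\liminf_{n\to\infty}\inf_{F\in\F_n}\PP_F\big(|T_n-\nu_0|\le l_n\big)\ge1-\tau.
\end{equation}
Then there are nonrandom ranks $a_n\le r_0<\dots<r_J\le b_n$ and weights $w_j$, depending on $n$, such that
\[
\widehat\nu_0=w_0+\sum_{j=1}^Jw_j\log(X_{r_j,n}-X_{r_{j-1},n})
\]
satisfies (\ref{cover}) with $l_n$ replaced by $l_nz_{1-\tau/2}/z_{1-\tau}$.
\end{thm}

For $\tau=0.05$ the factor is less than $1.2$. The theorem covers cosine series of finite or infinite order, envelope conditions and shape constraints on $\log L_0$, within the stated neighbourhoods. It also covers the irregular range $\nu_0<1/2$.

\section{Proofs}

We first remove $k-1$ extremes from each end and prove equivalence up to an error that vanishes as $k\to\infty$ (Lemmas \ref{chain}--\ref{gauss}). We then show that, for fixed $k$, the removed observations can be simulated from the remaining ones in both experiments (Lemmas \ref{cont}--\ref{restore}). In these lemmas we assume that we are in one of the three cases in which Theorem \ref{t1} asserts equivalence.

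Write $d_H^2(P,P')=1-\int\sqrt{dP\,dP'}$. This quantity is subadditive over products and at most half the Kullback--Leibler divergence. Also $d_H^2\le\|P-P'\|\le\sqrt2\,d_H$.

We use two standard consequences of Girsanov's theorem. If $W^*$ is a Brownian motion in some filtration and $v$ is adapted, then the divergence of the law of $W^*+\int v$ from Wiener measure is at most $\frac12\E\int v^2$ (see Lehec, 2013). If two processes with unit diffusion coefficient on a compact interval have nonanticipating drifts that are uniformly bounded affine functionals of the path, then their divergence is half the expected integral of the squared difference of the drifts.

The first lemma is a form of the Hellinger process bound of Kabanov et al.\ (1986).

\begin{lem}\label{chain}
Let $P$ and $P'$ be laws of a finite sequence, given by successive conditional kernels $P_j$ and $P_j'$. Put $\delta_j=d_H^2(P_j,P_j')$, a function of the past. If $P(\sum_j\delta_j>\epsilon)\le\epsilon<1$, then $\|P-P'\|\le\epsilon+2\sqrt{2\epsilon}$.
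\end{lem}

\noindent{\bf Proof.}
Let $P''$ use $P_j'$ as long as $\sum_{i\le j}\delta_i\le\epsilon$, and $P_j$ afterwards. Along every path, the conditional squared distances between $P$ and $P''$ sum to at most $\epsilon$. Backward induction, using $(1-s)(1-t)\ge1-s-t$, gives $\int\sqrt{dP\,dP''}\ge1-\epsilon$. Hence $\|P-P''\|\le\sqrt{2\epsilon}$. The laws $P'$ and $P''$ agree on $\{\sum\delta_j\le\epsilon\}$, whose complement has $P''$-probability at most $\epsilon+\sqrt{2\epsilon}$.\quad$\square$

\bigskip\noindent{\bf The rank scale.}
Write $X_r=X_{r,n}$. For $0<x<N$ put
\[
H(x)=Q(x/N),\qquad h=H',\qquad\psi=\log h,\qquad s(x)=\min(x,N-x).
\]
Then $X_r=H(\xi_r)$, where the $\xi_r$ are uniform order statistics on $(0,N)$. The process $W(x)=\sqrt N B(x/N)$ is a Brownian bridge on $[0,N]$, so
\begin{equation}\label{bridge}
dW=dW^*-\frac{W}{N-x}\,dx
\end{equation}
for a Brownian motion $W^*$. With $y(x)=-NY(x/N)-x\log N$, model (\ref{model}) becomes
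\[
dy=\psi\,dx+dW+\psi'W\,dx.
\]
Define $Z(x)=H(x)+h(x)W(x)$. Then $Z(r_*)=Z$ and
\begin{equation}\label{state}
dZ(x)=h(x)\big(dx+dy-\psi\,dx\big).
\end{equation}
Integrals against $dy$ are defined pathwise by integration by parts. Both models are symmetric under reflection of the two tails.

Below, $c$ and $C$ denote positive constants independent of $n$ and $F$. By $(P_1)$ and $(P_2)$,
\begin{equation}\label{smooth}
|\psi'(x)|\le\frac C{s(x)},\qquad
|\psi'(x)-\psi'(x')|\le\frac{C|x-x'|^\alpha}{s(x)^{1+\alpha}}\quad\text{if }|x-x'|\le\frac{s(x)}2.
\end{equation}
Call a positive function $g$ almost increasing if $g(x)\le Cg(x')$ whenever $x\le x'$, and define almost decreasing similarly. Since $x\psi'(x)=-\eta(u)/(1-u)$ at $u=x/N$, conditions $(P_1)$ and $(P_3)$ give the following property.

\medskip\noindent
$(M)$ Fix $\lambda$, $\delta>0$ and $b<1$. On $(0,bN]$ the function $hs^\lambda$ is almost increasing if $\nu_0\le\lambda-\delta$, and almost decreasing if $\nu_0\ge\lambda+\delta$. The reflected statement holds for $\nu_1$.

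\bigskip\noindent{\bf Blocks.}
Put $\beta=1/2+\alpha/16$. Let $k$ be large, and let $n$ be large in terms of $k$. Choose integers
\[
\max(a_n,k)=r_0<r_1<\dots<r_J=\min(b_n,N-k)
\]
such that $m_j=r_j-r_{j-1}$ and $s_j=s(r_j)$ satisfy $cs_j^\beta\le m_j\le Cs_j^\beta$. In cases (ii) and (iii), include $r_*$ among them. Let $I_j=[r_{j-1},r_j]$, let $x_j$ be its midpoint, and let $\bar\psi_j$ be the mean of $\psi$ on $I_j$. Set
\[
S_j=\log\frac{X_{r_j}-X_{r_{j-1}}}{m_j}.
\]

We write $\epsilon_k$ for bounds that tend to zero as $k\to\infty$, uniformly in $F$ and in $n\ge n_0(k)$. In estimates concerning block $j$, the symbol $\tO$ means $O$ up to a fixed power of $\log s_j$, with constants independent of $k$. Comparison with an integral gives
\begin{equation}\label{sum}
\sum_j\tO(m_js_j^{-1-c})\le\epsilon_k\qquad\text{for every fixed }c>0.
\end{equation}
Since $\beta(2+\alpha)\le1+\alpha$ and $2\beta=1+\alpha/8$, we also have
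\begin{equation}\label{sizes}
(m_j/s_j)^2\le(m_j/s_j)^{1+\alpha}\le C/m_j,\qquad 1/m_j\le Cm_js_j^{-1-\alpha/8}.
\end{equation}

Let $V_j$ be independent Brownian bridges on the intervals $I_j$, independent of the sample. Let $\Omega$ be the event that, for all $j$,
\begin{gather*}
|\xi_{r_j}-r_j|\le\sqrt{s_j}\log s_j,\qquad
|\xi_{r_j}-\xi_{r_{j-1}}-m_j|\le\sqrt{m_j}\log s_j,\\
\sup|V_j|\le\sqrt{m_j}\log s_j.
\end{gather*}
By Bernstein's inequality for binomial variables and the reflection principle, each inequality fails with probability at most $C\exp(-c\log^2s_j)$. Thus $\PP(\Omega^c)\le\epsilon_k$. On $\Omega$, (\ref{smooth}) and (\ref{sizes}) give
\begin{equation}\label{rough}
S_j=\psi(x)+\tO(m_j^{-1/2})\qquad\text{for }|x-x_j|\le4m_j.
\end{equation}

For each $j$ fix $j'$ with $s_j^{7/8}\le|x_{j'}-x_j|\le2s_j^{7/8}$. This is possible because $r_J-r_0\ge cs_j$. We estimate the slope of $\psi$ by $g_j=(S_{j'}-S_j)/(x_{j'}-x_j)$. On $\Omega$, (\ref{smooth}) and (\ref{rough}) give
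\begin{equation}\label{slope}
g_j=\psi'(x)+\tO(s_j^{-1-\alpha/8})\qquad\text{for }|x-x_j|\le4m_j.
\end{equation}
Finally, define two processes by their increments on $I_j$:
\[
d\widehat y=\big(S_j+g_j(x-x_j)\big)dx+dV_j,\qquad
dy^\circ=\big(S_j+\psi(x)-\bar\psi_j\big)dx+dV_j.
\]
Both have increment $m_jS_j$ over $I_j$. The first is constructed from the spacings without knowledge of $F$.

\begin{lem}\label{blocks}
{\rm(a)} $\|\Law((X_{r_j})_j,\widehat y)-\Law((X_{r_j})_j,y^\circ)\|\le\epsilon_k$.

{\rm(b)} There is a translation equivariant kernel, independent of $F$, that generates $(X_r)_{r_0\le r\le r_J}$ from $(X_{r_j})_j$ with total variation error at most $\epsilon_k$.
\end{lem}

\noindent{\bf Proof.}
Condition on values of $(X_{r_j})_j$ satisfying the first two inequalities that define $\Omega$.

(a) On $I_j$ the difference of the two drifts has mean zero. By (\ref{slope}), its squared $L^2$ norm is
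\[
\tO(m_j^3s_j^{-2-\alpha/4})=\tO(m_js_j^{-1-\alpha/8}).
\]
The Cameron--Martin formula for the bridges and (\ref{sum}) prove the claim.

(b) The observations inside block $j$ are distributed as $m_j-1$ ordered independent variables with density proportional to $f$, and different blocks are independent. Rescale $[X_{r_{j-1}},X_{r_j}]$ to $[0,1]$. At the point corresponding to $H(x)$, the logarithmic derivative of the rescaled density is
\[
-m_je^{S_j-\psi(x)}\psi'(x)=-m_jg_j+\tO(m_js_j^{-1-\alpha/8}).
\]
Draw the points instead from the density proportional to $e^{-m_jg_jt}$ on $[0,1]$. The squared Hellinger error is $\tO(m_j^2s_j^{-2-\alpha/4})$ per point. The total is bounded as in (a).\quad$\square$

\begin{lem}\label{gauss}
For every $F$ there is a grid point $r^\circ$, equal to $r_*$ in case {\rm(iii)}, such that on $[r_0,r_J]$
\[
\|\Law(X_{r^\circ},y^\circ)-\Law(Z(r^\circ),y)\|\le\epsilon_k.
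\]
\end{lem}

\noindent{\bf Proof.}
We reveal the blocks successively, moving away from $r^\circ$. This point is chosen so that linearization errors are not amplified along the way.

\smallskip
{\it Step 1: choice of $r^\circ$.} Fix three numbers in $(1-\beta,1/2)$, spaced $2\delta$ apart for some $\delta>0$. One of them, say $\lambda$, is at distance at least $\delta$ from both $\nu_0$ and $\nu_1$. If $\nu_0<\lambda$, take $r^\circ=r_0$. If $\nu_0>\lambda$, take $r^\circ=r_J$ in case (i), and also in case (ii) when $\nu_1<\lambda$. Otherwise take $r^\circ=r_*$. In case (ii) at most one exponent is below $\lambda$, and in case (iii) neither is. Therefore $(M)$ gives
\begin{equation}\label{stable}
h(x')s(x')^\lambda\le Ch(x)s(x)^\lambda
\end{equation}
whenever $x\in[r_0,r_J]$ and $x'$ lies between $r^\circ$ and $x$.

We apply Lemma \ref{chain}, with $P$ the law of $(X_{r^\circ},y^\circ)$. The initial value is revealed first, then the blocks to its right, and then those to its left. The standardized beta variable $\xi_{r^\circ}$ tends to a standard normal variable in total variation as $s(r^\circ)\to\infty$. By (\ref{smooth}), $h/h(r^\circ)\to1$ uniformly within any fixed number of standard deviations of $r^\circ$. Hence the laws of $X_{r^\circ}$ and $Z(r^\circ)$ differ by at most $\epsilon_k$.

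By the Markov property and reflection, it remains to consider a block $I_j$ to the right of $r^\circ$. Write
\[
r=r_{j-1},\quad m=m_j,\quad s=s_j,\quad \rho=N-r\ge cs,\quad d=\xi_r-r.
\]
On $\Omega$ we have $d=\tO(\sqrt s)$.

\smallskip
{\it Step 2: comparison of the states.} In the Gaussian model, the past determines $W(r)$ through (\ref{state}). When evaluated at $(X_{r^\circ},y^\circ)$, this function of the past equals
\[
w=\frac{Z^\circ(r)-H(r)}{h(r)},\qquad
Z^\circ(r)=X_{r^\circ}+\int_{r^\circ}^rh\,(dx+dy^\circ-\psi\,dx).
\]
The increment of $Z^\circ$ over an earlier block $I_i$, minus $X_{r_i}-X_{r_{i-1}}$, is
\[
(1+S_i-\bar\psi_i)\int_{I_i}h\,dx-m_ie^{S_i}-\int_{I_i}h'V_i\,dx.
\]
Here $\int_{I_i}h=m_ie^{\bar\psi_i}(1+O(1/m_i))$. On $\Omega$ we have $S_i-\bar\psi_i=\tO(m_i^{-1/2})$, and the last integral is $h(r_i)\tO(m_i^{3/2}/s_i)$. By (\ref{sizes}), the whole expression is $h(r_i)\tO(1)$. Now (\ref{stable}) gives
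\[
|Z^\circ(r)-X_r|\le Ch(r)s^\lambda\sum_i\tO(s_i^{-\lambda})\le Ch(r)s^\lambda,
\]
where the sum is bounded by (\ref{sum}), because $\lambda+\beta>1$. Also $X_r-H(r)=h(r)(d+\tO(1))$. Thus
\begin{equation}\label{states}
|w-d|\le Cs^\lambda\qquad\text{on }\Omega.
\end{equation}

\smallskip
{\it Step 3: the Gaussian kernel.} Put $\phi(x)=\psi'(x)-1/(N-x)$. Given $W(r)=w$, equation (\ref{bridge}) gives $dy=(\psi+\phi W)dx+dW^*$ on $I_j$. We compare this with the law $\Lambda_j$ of
\[
\big(\psi(x)+\phi(r)d\big)dx+dW^*.
\]
On $I_j$ we have $|\phi|\le C/s$ and $|\phi(x)-\phi(r)|\le Cs^{-1}(m/s)^\alpha$. The conditional mean square of $W(x)-w$ is at most $m+Cw^2m^2/s^2$. By (\ref{states}), the divergence from $\Lambda_j$ is at most
\[
ms^{-2}\,\tO\big(s^{2\lambda}+m+s(m/s)^{2\alpha}\big)=\tO(ms^{-1-c}).
\]
Under $\Lambda_j$, the total increment divided by $m$ is normal with variance $1/m$ and mean $\mu=\bar\psi_j+\phi(r)d$. Given this increment, the path has the same law as $y^\circ$ has given $S_j$. It remains to compare the conditional law of $S_j$ with this normal law.

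\smallskip
{\it Step 4: the sample kernel.} Given $\xi_r$, we have $D:=\xi_{r+m}-\xi_r=(\rho-d)G$, where $G$ has the beta law with parameters $m$ and $\rho-m$. Let $T=\sqrt m\log(\rho G/m)$. The density of $T$ is proportional to $g^m(1-g)^{\rho-m-1}$, where $g=(m/\rho)e^{t/\sqrt m}$. Its logarithmic derivative is
\[
\frac{m-(\rho-1)g}{\sqrt m\,(1-g)}=-t+\tO(m^{-1/2}),\qquad|t|\le\log s.
\]
The mass outside this range is at most $C\exp(-c\log^2s)$. Within the range, the density is therefore $\Phi'(t)(1+\tO(m^{-1/2}))$.

For $|T|\le\log s$ we have $D=m+\tO(\sqrt m)$ and
\[
\log(D/m)=T/\sqrt m-d/\rho+\tO(1/s).
\]
By (\ref{smooth}) and (\ref{sizes}), $\psi(x)=\psi(r)+\psi'(r)(x-r)+O(1/m)$ for $|x-r|\le3m$. Consequently
\begin{align*}
S_j=\log\Big(\frac1m\int_{\xi_r}^{\xi_r+D}h\Big)
&=\log\frac Dm+\psi(r)+\psi'(r)\Big(d+\frac D2\Big)+O(1/m)\\
&=\mu+T/\sqrt m+\tO(1/m).
\end{align*}
Moreover, $\sqrt m(S_j-\mu)$ is an increasing function of $T$. On the same range its derivative is
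\[
Dh(\xi_r+D)\Big/\int_{\xi_r}^{\xi_r+D}h=1+O(m/s).
\]
So the density of $\sqrt m(S_j-\mu)$ is $\Phi'(t)(1+\tO(m^{-1/2}))$ for $|t|\le\frac12\log s$, with mass at most $C\exp(-c\log^2s)$ outside. Its squared Hellinger distance from the standard normal density is $\tO(1/m)$.

By Steps 3 and 4 and (\ref{sizes}), the two conditional kernels have squared distance $\tO(m_js_j^{-1-c})$ on $\Omega$. Now (\ref{sum}) and Lemma \ref{chain} finish the proof.\quad$\square$

\bigskip\noindent{\bf The extremes.}
We treat the left end, in both experiments at once, using the following notation.
\[
\begin{array}{l|ll}
&\text{sample}&\text{Gaussian model}\\\hline
\text{observation }O_j&X_{j+1}-X_j&(y(j+t)-y(j))_{0\le t\le1}\\
\text{state }\zeta_j&\xi_j\in(0,\infty)&W(j)\in\mathbb R\\
\text{position }Z_j&X_j&Z(j)
\end{array}
\]
Given $\zeta_j$, everything to the left of $j$ is independent of everything to its right. For fixed $j$, the law of $\zeta_j$ does not depend on $F$ and is tight in the state space as $n\to\infty$. For known $F$, the difference $Z_{j+1}-Z_j$ is a function of $O_j$, by (\ref{state}). A change of scale acts bijectively on the observations, so we may normalize $h(1)$ when computing distances.

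\begin{lem}\label{cont}
Fix $K$. Let $n\to\infty$, and let $F_n\in\F$ satisfy $\nu_0(F_n)\to\nu$ and $h(1)\to1$. If $z_n\to z$ in the state space, then $\Law(O_1,\dots,O_{K-1}\mid\zeta_K=z_n)$ converges in total variation to a law depending only on $\nu$ and $z$.
\end{lem}

\noindent{\bf Proof.}
By $(P_3)$, $\psi'(x)\to-\nu/x$ and $h(x)\to x^{-\nu}$, locally uniformly on $(0,\infty)$.

In the sample, the variables $X_K-X_i$, $i<K$, are conditionally the ordered values of independent copies of $\int_{z_nU}^{z_n}h$, with $U$ uniform on $(0,1)$. These monotone functions of $U$ converge locally uniformly together with their derivatives, and the limiting derivative does not vanish. Scheff\'e's theorem gives the claim.

In the Gaussian model, run time backwards from $K$ to $1$. Conditionally, $W$ is a bridge from $z_n$ at $K$ to $0$ at $0$. The increments of $y$ are those of a Brownian motion with drift $\psi+(\psi'+1/x)W$, where
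\[
h(x)W(x)=h(K)z_n-\int_x^Kh\,(dy-\psi\,dt).
\]
This drift is an affine functional of the path already observed. It differs from its limit by at most $o(1)(1+\sup|y-y(K)|)$. By Girsanov's theorem, the divergence from the limiting law tends to zero.\quad$\square$

\bigskip
Fix $k$. For $K>k$, put $A=(O_1,\dots,O_{k-1})$ and $M=(O_k,\dots,O_{K-1})$. Let $R$ consist of the $O_j$ with $K\le j<b_n$, together with $Z_{r_*}$ in case (iii). Define
\[
e_n(F,K)=\E_F\big\|\Law_F(A\mid M,R)-\Law_F(A\mid M)\big\|.
\]

\begin{lem}\label{locality}
$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{F\in\F}e_n(F,K)=0$.
\end{lem}

\noindent{\bf Proof.}
Conditional Jensen's inequality gives $e_n(F,K')\le2e_n(F,K)$ for $K'\ge K$. By a subsequence argument, it therefore suffices to prove
\[
\inf_K\limsup_ne_n(F_n,K)=0
\]
along every sequence with $\nu_0(F_n)\to\nu$. Normalize $h(1)=1$. Functions of the data used in this proof may depend on $F_n$.

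\smallskip
{\it Case $\nu\ge1/2$.} We show that $M$ nearly determines $\zeta_k$. Take $K=2^pk$ and $\mathcal J=\{2k,4k,\dots,K\}$. The variable
\[
\widehat Z=\frac1p\sum_{j\in\mathcal J}\big(H(j)-(Z_j-Z_k)\big)
\]
is a function of $M$. As $n\to\infty$, the difference $Z_k-\widehat Z$ converges in distribution, in the respective experiments, to
\[
\frac1p\sum_{j\in\mathcal J}\int_j^{\Gamma_j}x^{-\nu}dx
\qquad\text{or}\qquad
\frac1p\sum_{j\in\mathcal J}j^{-\nu}W_0(j).
\]
Here the $\Gamma_j$ are partial sums of standard exponential variables, and $W_0$ is a Brownian motion. By the law of the iterated logarithm, the integral equals $j^{-\nu}(\Gamma_j-j)+o(1)$ almost surely as $j\to\infty$. For both $j^{-\nu}(\Gamma_j-j)$ and $j^{-\nu}W_0(j)$, the covariance at indices $j\le j'$ is $j^{1-\nu}j'^{-\nu}\le(j/j')^{1/2}$. Their averages over $\mathcal J$ thus have variance $O(1/p)$. Hence both limits tend to zero in probability as $p\to\infty$.

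Let $\widehat\zeta$ be the state at $k$ corresponding to the position $\widehat Z$, defined arbitrarily if there is none. By tightness and the convergence $h(x)\to x^{-\nu}$, we have $\widehat\zeta-\zeta_k\to0$ in probability as $n\to\infty$ and then $p\to\infty$. By Lemma \ref{cont}, the kernels $\pi_n(z)=\Law(A\mid\zeta_k=z)$ are asymptotically equicontinuous on compact sets. The Markov property gives
\[
e_n(F_n,K)\le2\E\|\pi_n(\zeta_k)-\pi_n(\widehat\zeta)\|,
\]
which settles this case.

\smallskip
{\it Case $\nu<1/2$.} This does not occur in (iii). We show that $R$ is insensitive to the uncertainty about $Z_K$ that remains given $M$.

Fix $0<\epsilon<1$, and choose $\nu',\nu''$ with $\max(\nu,0)<\nu'<\nu''<1/2$. In case (i), take $b<1$ with $b_n\le bN$ eventually, and put $\bar x=(1+b)N/2$. In case (ii), put $\bar x=N-\epsilon$. By $(M)$, $h(x)\ge cx^{-\nu'}$ on $[1,\bar x]$ in case (i), and on $[1,N/2]$ in case (ii). In the latter case $\nu_1(F_n)\ge1/2$ eventually, so also
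\[
h(x)\ge cN^{\nu''-\nu'}s(x)^{-\nu''},\qquad N/2\le x<N.
\]
In both cases it follows that
\begin{equation}\label{info}
\mathcal I:=\int_{K/4}^{\bar x}\frac{dx}{h^2s^2}\le CK^{2\nu'-1}+o(1),\qquad h(\bar x)s(\bar x)\to\infty.
\end{equation}

The variable $Z_K'=H(k)+Z_K-Z_k$ is a function of $M$. The difference $Z_K-Z_K'=Z_k-H(k)$ is tight and does not depend on $K$. So, for large $K$ and $n$, with probability at least $1-\epsilon$ we have $|Z_K-Z_K'|\le C_\epsilon$ and, in the sample, $K/2\le\xi_K\le2K$. We claim that for such values $z,z'$ of $Z_K,Z_K'$,
\begin{equation}\label{insens}
\|\Law(R\mid Z_K=z)-\Law(R\mid Z_K=z')\|\le C|z-z'|\sqrt{\mathcal I}+2\epsilon+o(1).
\end{equation}

In the Gaussian model, add $v=(z'-z)/h$ to $W$ on $[K,b_n]$. This changes $Z_K$ from $z$ to $z'$ and leaves $dy$ unchanged, since $v'+\psi'v=0$. By (\ref{bridge}), the divergence between the two laws is at most
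\[
\frac12\int_K^{b_n}\Big(v'+\frac v{N-x}\Big)^2dx\le C(z-z')^2\mathcal I.
\]

In the sample, given $Z_K=\theta$, the data $R$ are a function of $n-K$ independent excesses with density $f(\theta+t)/(1-F(\theta))$, $t>0$. Censor these at $t_1=H(\bar x)-z$. Under $\theta=z$, the censored excesses determine $R$ outside an event of probability at most $2\epsilon+o(1)$, and this event is itself determined by them. It therefore suffices to compare the censored excesses.

Let $\theta$ lie between $z$ and $z'$. Since $Kh(K)\ge cK^{1-\nu'}$, we have $K/4\le NF(\theta)\le4K$ for large $K$. By (\ref{info}), $NF(\theta+t_1)=\bar x+o(s(\bar x))$. Before centring, the score for $\theta$ is $-\psi'(x)/h(x)$ at an uncensored point $H(x)$. At the censoring point it is $-1/(h(x)(N-x))$. Both are $O(1/(hs))$, so the total Fisher information is at most $C\mathcal I$. Integrating the derivative of the root density from $z$ to $z'$ gives $d_H^2\le C(z-z')^2\mathcal I$. This proves (\ref{insens}).

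By the Markov property and (\ref{insens}), replacing $R$ with a draw from $\Law(R\mid Z_K=z')$, at $z'=Z_K'$, changes the law of $(A,M,R)$ by at most $3\epsilon+CC_\epsilon\sqrt{\mathcal I}+o(1)$. After the replacement, $A$ and $R$ are conditionally independent given $M$. So $e_n(F_n,K)$ is at most twice this bound. Let $n\to\infty$, then $K\to\infty$, and then $\epsilon\to0$.\quad$\square$

\begin{lem}\label{restore}
For fixed $k$, in either experiment, $A$ can be generated from $(M,R)$ by a kernel independent of $F$, with error $o(1)$ in the joint law, uniformly over $\F$. In cases {\rm(ii)} and {\rm(iii)}, this remains true if the last $k-1$ observations are deleted from $R$.
\end{lem}

\noindent{\bf Proof.}
We first estimate $\theta(F)=(\nu_0,\psi(1))$. Let $L=L_n\to\infty$ so slowly that $L=o(b_n)$ and
\[
\log L\ \sup_F\sup_{x\le3L}|x\psi'(x)+\nu_0|\to0.
\]
This is possible by $(P_3)$. With $l=\lfloor\sqrt L\rfloor$, put
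\[
T_L=\log\frac{X_{L+l}-X_L}l\qquad\text{or}\qquad T_L=\frac{y(L+l)-y(L)}l.
\]
In both experiments, $T_L=\psi(L)+O_P(L^{-1/4})$ uniformly in $F$. Thus $\widehat\nu=(T_L-T_{2L})/\log2$ and $T_L+\widehat\nu\log L$ form a uniformly consistent estimator $\widehat\theta$.

Given $\epsilon>0$, choose $K$ by Lemma \ref{locality} so that $\sup_Fe_n(F,K)\le\epsilon$ for large $n$. By Lemma \ref{cont} and the tightness of $\zeta_K$, there is $\delta>0$ such that, for large $n$,
\[
|\theta(F)-\theta(F')|_\infty\le2\delta\quad\Longrightarrow\quad
\|\Law_F(A,M)-\Law_{F'}(A,M)\|\le\epsilon.
\]
For such a pair, $\E_F\|\Law_F(A\mid M)-\Law_{F'}(A\mid M)\|\le2\epsilon$.

We now use Le Cam's device of discretizing the estimator. For each $t\in\delta\mathbb Z^2$, choose $F_t\in\F$ with $|\theta(F_t)-t|_\infty<\delta$ if possible, and arbitrarily otherwise. Round $\widehat\theta$ to the nearest lattice point $t$, and draw $A$ from $\Law_{F_t}(A\mid M)$. With probability $1-o(1)$, $t$ is one of the at most four lattice points with $|t-\theta(F)|_\infty<\delta$. Summing over these points bounds the total error by $\epsilon+8\epsilon+o(1)$. Since $\epsilon$ is arbitrary, the first claim follows. Shortening $R$ cannot increase $e_n$, which gives the second.\quad$\square$

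\bigskip\noindent{\bf Proof of Theorem \ref{t1}.}
{\it Sufficiency.} Restrict both experiments to $[r_0,r_J]$. From the spacings construct $\widehat y$, and in case (iii) use $X_{r_*}$ for $Z$. By Lemmas \ref{blocks}(a) and \ref{gauss}, this reproduces the Gaussian experiment with error $\epsilon_k$.

Conversely, use $(y(r_j)-y(r_{j-1}))/m_j$ for $S_j$, and in case (iii) use $Z$ for $X_{r_*}$. Then fill in the blocks by Lemma \ref{blocks}(b). By Lemma \ref{gauss}, the error is again $\epsilon_k$. In cases (i) and (ii), neither kernel involves $r^\circ$, so its dependence on $F$ is harmless.

By Lemma \ref{restore} and its reflection, the restriction to $[r_0,r_J]$ changes each experiment by $o(1)$ for fixed $k$. In case (i), any generated observations below rank $a_n$ are discarded. Hence $\limsup_n\Delta\le\epsilon_k$. Let $k\to\infty$.

\smallskip
{\it Necessity.} Fix $F\in\F$ that violates the condition in (ii) or (iii). Constants may now depend on $F$. By reflection we may suppose that $\nu_0<1/2$. Choose $\nu'\in(0,1/2)$ larger than each exponent that is below $1/2$. Put
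\[
\delta_0=H(1)-H(0),\qquad\delta_1=H(N)-H(n)\in(0,\infty].
\]
By $(M)$, $H(x)-H(0)\le Cxh(x)$ for $x\le N/2$. Also $\delta_0\le Chs^{\nu'}$ on $[1,N/2]$, and on all of $[1,n]$ if $\nu_1\ge1/2$. In particular $\delta_0=O(N^{\nu'-1})$. If $\nu_1<1/2$, the reflected bounds hold for $\delta_1$.

Define an increasing affine map $T$ as follows. In case (iii), let $T(t)=t-\delta_0$ if $\delta_0\le\delta_1$, and $T(t)=t+\delta_1$ otherwise. In case (ii), let $T$ map $[H(1),H(n)]$ onto $[H(0),H(N)]$. In both cases
\[
T'=1+O(N^{\nu'-1}),\qquad|T(H(x))-H(x)|\le Ch(x)s(x)^{\nu'},\quad1\le x\le n.
\]
For case (ii), note that the displacement on the left half is at most $\delta_0+C\delta_1xh(x)$, and argue symmetrically on the right.

Let $F_n=F\circ T\in\F$, with density $f_n$. If $s(x)$ exceeds a sufficiently large constant, then $T(H(x))=H(x')$ with $|x'-x|\le Cs(x)^{\nu'}$. Hence
\[
\frac{f_n(H(x))}{f(H(x))}=T'\frac{h(x)}{h(x')}=1+O(s(x)^{\nu'-1}).
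\]
The rest of the line has mass $O(1/n)$ under both laws. Since $2\nu'-2<-1$, we obtain $n\,d_H^2(F,F_n)=O(1)$. The total variation distance between the two sample laws is therefore bounded away from one.

In case (ii), consider the event $\{X_n-X_1>H(n)-H(1)\}$. In case (iii), consider $\{X_1<H(1)\}$ or $\{X_n>H(n)\}$, according to the choice of $T$. The event is observable in the experiment concerned. It has probability zero under $F_n$, and probability bounded away from zero under $F$.

The two corresponding Gaussian laws have the same covariance. Indeed, an affine change only adds a constant to the drift in (\ref{model}), and a translation only changes the mean of $Z$. This binary experiment is thus equivalent to observing a normal variable with unit variance and mean $0$ or $t_n\in[0,\infty]$. Suppose that $\Delta\to0$ along a subsequence. The total variation bound then forces $t_n$ to be bounded, so every Gaussian test with size tending to zero has power tending to zero. But the event above transfers to a Gaussian test with size tending to zero and power bounded away from zero. This is a contradiction.\quad$\square$

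\bigskip\noindent{\bf Proof of Theorem \ref{t2}.}
Let $h_0$ and $\psi_0$ correspond to $F_0$. Take $r^\circ=b_n$ if $\nu_0(F_0)>1/2$, and $r^\circ=a_n$ otherwise. On $[a_n,b_n]$ we have $cx\le s(x)\le x$. By $(M)$, for $x'$ between $r^\circ$ and $x$,
\[
\frac{h_0(x')\sqrt{x'}}{h_0(x)\sqrt x}\le Ce^{-c|\log(x/x')|}.
\]
Put $g=(\psi'-\psi_0')W$ and $v(x)=h_0(x)^{-1}\int_{r^\circ}^xh_0g$. Then $v'+\psi_0'v=g$, and so
\[
dW+\psi'W\,dx=d(W+v)+\psi_0'(W+v)\,dx.
\]
Young's convolution inequality in the variable $\log x$ gives $\int v^2x^{-2}dx\le C\int g^2dx$. Hence also $\int v'^2dx\le C\int g^2dx$.

The process $v$ vanishes at $r^\circ$ and is adapted when time runs away from $r^\circ$. Condition on $W(r^\circ)$ and use (\ref{bridge}) or its reflection. By Girsanov's theorem, the divergence of the law of $W+v$ from that of $W$ is at most
\[
C\,\E\int(v'^2+v^2x^{-2})\,dx\le C\int_{a_n}^{b_n}(\psi'-\psi_0')^2x\,dx.
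\]
This tends to zero uniformly over $\F_n$, by (\ref{local}). The two Gaussian models are therefore close in total variation, and Theorem \ref{t1}(i) completes the proof.\quad$\square$

\bigskip\noindent{\bf Proof of Theorem \ref{t3}.}
Let $k=k_n\to\infty$ sufficiently slowly. By Lemmas \ref{blocks} and \ref{restore}, the spacings can be generated from $S=(S_j)$ with error $o(1)$. By Lemma \ref{gauss} and the preceding proof, the law of $S$ is within $o(1)$ of a normal law with mean $(\bar\psi_j)$ and a nonsingular covariance $\Sigma$ that does not depend on $F\in\F_n$. Put $\vartheta(F)=\Sigma^{-1/2}(\bar\psi_j)$. Both $\nu_0$ and $\vartheta$ are affine in $\log fQ$. Therefore
\[
\mathcal D=\big\{\big(\nu_0(F)-\nu_0(F'),\ \vartheta(F)-\vartheta(F')\big):F,F'\in\F_n\big\}
\]
is convex and contains the origin.

Suppose that $\nu_0(F)-\nu_0(F')>2l_n$. By (\ref{cover}), $T_n$ gives a test between all translates of $F$ and all translates of $F'$, with both error probabilities at most $\tau+o(1)$. Average over a translation that is uniform on an interval, and let its length tend to infinity. In total variation, $X_{a_n}$ then becomes uniform on that interval and independent of the spacings. So the two laws of the spacings are at distance at least $1-2\tau-o(1)$. It follows that
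\[
2\Phi\big(|\vartheta(F)-\vartheta(F')|/2\big)-1\ge1-2\tau-o(1),
\]
uniformly over such pairs. Thus $\mathcal D$ is disjoint from $\{(t,v):t>2l_n,\ |v|<d_n\}$ for some $d_n\to2z_{1-\tau}$.

Put $\kappa=z_{1-\tau/2}/z_{1-\tau}>1$. By convexity, $\mathcal D$ is also disjoint from the open convex set $\{t>2\kappa l_n,\ |v|<\kappa d_n\}$. Separate the two sets by a hyperplane. Since $0\in\mathcal D$, the coefficient of $t$ is nonzero, and we obtain a vector $w$ such that
\[
t-\langle w,v\rangle\le2\kappa l_n-\kappa d_n|w|,\qquad(t,v)\in\mathcal D.
\]
Hence there is a constant $w_*$ with
\[
|w_*+\langle w,\vartheta(F)\rangle-\nu_0(F)|\le\kappa l_n-\kappa d_n|w|/2,\qquad F\in\F_n.
\]
The estimator $\widehat\nu_0=w_*+\langle w,\Sigma^{-1/2}S\rangle$ has the required form. Its error is at most $\kappa l_n$ with probability at least $2\Phi(\kappa d_n/2)-1-o(1)$, which tends to $1-\tau$.\quad$\square$

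\section*{Appendix}

In both examples $F$ is uniform on $(0,1)$. The class consists of $F$, distributions $F_n$ with quantile densities $q_n$ and left endpoint zero, and their location and scale transforms.

\medskip\noindent
{\it Condition $(P_2)$ cannot be omitted.} Let $a_n/n\to a$ and $b_n/n\to b$, where $0\le a<b<1$. Let $\chi\ne0$ be smooth with compact support in $(a,b)$, and put $\log q_n(u)=N^{-1}\chi(u)\sin Nu$. Then $(P_1)$ and $(P_3)$ hold. The density of $F_n$ is $1+O(N^{-1})$ on an interval of length $1+O(N^{-2})$. Hence $n\,d_H^2(F,F_n)\to0$, and the samples are asymptotically indistinguishable.

In (\ref{model}), the Gaussian statistic $\sqrt N\int\chi(u)\cos(Nu)\,dY(u)$ has limiting mean zero under both laws. Its limiting variance is $\frac12\int\chi^2$ under $F$, and
\[
\frac12\int\chi^2+\frac14\operatorname{Var}\int\chi^2B
\]
under $F_n$. So the Gaussian laws remain distinguishable, and equivalence fails.

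\medskip\noindent
{\it Uniformity in $(P_3)$ cannot be omitted.} Let $a_n=1$. Let $\chi\ge0$ be smooth and nonzero, with compact support in $(1/2,1)$, and put $q_n(u)=1+\chi(Nu)$. Conditions $(P_1)$ and $(P_2)$ hold, and every $F_n$ has exponents zero. The laws of (\ref{model}) under $F$ and $F_n$ coincide. However, $N(X_2-X_1)$ converges in distribution to $\Gamma_2-\Gamma_1$ under $F$, and to $\int_{\Gamma_1}^{\Gamma_2}(1+\chi)$ under $F_n$. These limits have different means, so equivalence fails.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

AL-Najafi, A., Viharos, L., 2020. Weighted least squares estimators for the Parzen tail index. arXiv:2002.12631.

Beirlant, J., Dierckx, G., Goegebeur, Y., Matthys, G., 1999. Tail index estimation and an exponential regression model. Extremes 2, 177--200.

Brown, L.D., Carter, A.V., Low, M.G., Zhang, C.-H., 2004. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. Ann. Statist. 32, 2074--2097.

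Carter, A.V., 2002. Deficiency distance between multinomial and multivariate normal experiments. Ann. Statist. 30, 708--730.

Cs\"org\H o, M., Cs\"org\H o, S., Horv\'ath, L., Mason, D.M., 1986. Weighted empirical and quantile processes. Ann. Probab. 14, 31--85.

Cs\"org\H o, M., R\'ev\'esz, P., 1978. Strong approximations of the quantile process. Ann. Statist. 6, 882--894.

Donoho, D.L., 1994. Statistical estimation and optimal recovery. Ann. Statist. 22, 238--270.

Drees, H., 2001. Minimax risk bounds in extreme value theory. Ann. Statist. 29, 266--294.

Feuerverger, A., Hall, P., 1999. Estimating a tail exponent by modelling departure from a Pareto distribution. Ann. Statist. 27, 760--781.

Golubev, G.K., Nussbaum, M., Zhou, H.H., 2010. Asymptotic equivalence of spectral density estimation and Gaussian white noise. Ann. Statist. 38, 181--214.

Holan, S.H., McElroy, T.S., 2010. Tail exponent estimation via broadband log density-quantile regression. J. Statist. Plann. Inference 140, 3693--3708.

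Kabanov, Yu.M., Liptser, R.Sh., Shiryaev, A.N., 1986. On the variation distance for probability measures defined on a filtered space. Probab. Theory Related Fields 71, 19--35.

Lehec, J., 2013. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincar\'e Probab. Statist. 49, 885--899.

Mariucci, E., 2016. Asymptotic equivalence for density estimation and Gaussian white noise: an extension. arXiv:1503.05019.

Nussbaum, M., 1996. Asymptotic equivalence of density estimation and Gaussian white noise. Ann. Statist. 24, 2399--2430.

Parzen, E., 1979. Nonparametric statistical data modeling. J. Amer. Statist. Assoc. 74, 105--121.

Ray, K., Schmidt-Hieber, J., 2018. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. Math. Stat. Learn. 1, 101--170.

Reiss, R.-D., 1989. Approximate Distributions of Order Statistics. Springer, New York.

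Smith, R.L., 1985. Maximum likelihood estimation in a class of nonregular cases. Biometrika 72, 67--90.

Weiss, L., 1974. The asymptotic sufficiency of a relatively small number of order statistics in tests of fit. Ann. Statist. 2, 795--802.

Woodroofe, M., 1972. Maximum likelihood estimation of a translation parameter of a truncated distribution. Ann. Math. Statist. 43, 113--122.

Zhou, Z., 2026. Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.

\endgroup
\end{document}
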